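\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{alg}{Algorithm}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{fact}{Fact}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{tr}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks
\begin{document}
\title{\textbf{Exact safeguards for frugal forward-backward splitting methods with deviations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A splitting method with deviations may move its evaluation points freely within a safeguard. Fu, Zheng, Dong, Qin and Zhao proved weak convergence of frugal forward-backward methods for one safeguard, under a matrix inequality that shortens the stepsizes. We determine which safeguards work. Up to an arbitrarily small relaxation, every quadratic safeguard with finite memory either permits exponential blow-up or forces weak convergence. For safeguards that compare norms, a semidefinite test is necessary and sufficient for square-summable residuals and deviations. All safeguards that pass it are special cases of one cumulative safeguard, which needs no stepsize reduction. For the method of Fu et al.\ we find the exact parameter region in which their conclusions hold, and the optimal bound on the sum of squared residuals. We also show that safeguarded deviations can neither destroy nor create strong convergence from all initial points.
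\end{abstract}

\section{Introduction}
Let $\HH$ be a real Hilbert space. We consider the problem
\begin{equation}\label{P}
\text{find }x\in\HH\text{ such that}\quad 0\in\sum_{i=1}^nF_i(x)+\sum_{j=1}^mB_j(x),
\end{equation}
where $n\ge2$, $m\ge0$, each $F_i$ is maximally monotone and each $B_j:\HH\to\HH$ is $\frac1{L_j}$-cocoercive. We put $L=\diag(\frac1{L_1},\dots,\frac1{L_m})$.

A splitting method is frugal if it calls every resolvent and every $B_j$ once per iteration. A frugal fixed-point iteration has to store at least $n-1$ vectors \cite{Ryu,MT,MBG}. \AA kerman et al.\ \cite{ACGN} parametrized the averaged methods that attain this bound by a few matrices, and Dao, Tam and Truong \cite{DTT1} gave a related framework.

Deviations were introduced in \cite{BROA,SBG1}. They are perturbations of the evaluation points which the user may choose, or learn, subject to a computable bound. Fu et al.\ \cite{Fu} added them to the framework of \cite{ACGN}. With matrices $M,S,C,Q$ and stepsizes $d_i=2/S_{ii}$, their iteration is
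\begin{equation}\label{it}
\left\{\begin{aligned}
&x_i^k=J_{d_iF_i}\Big(d_i\Big[\big(M(z^k+v^k)\big)_i-\sum_{j<i}S_{ij}x_j^k-\sum_{j=1}^mC_{ij}B_j\big((Qx^k)_j+u_j^k\big)\Big]\Big),\\
&r^k=M^\top x^k,\qquad z^{k+1}=z^k-\gamma_kr^k,
\end{aligned}\right.
\end{equation}
where $i=1,\dots,n$. The deviations $u^k\in\HH^m$ and $v^k\in\HH^{n-1}$ must satisfy
\begin{equation}\label{sg}
\begin{gathered}
u^0=0,\qquad v^0=0,\qquad c_{k+1}\le\xi_kl_k^2,\qquad\text{where}\\
c_k=\frac{\gamma_k}{1-\gamma_k}\|v^k\|^2+\frac{\gamma_k(1+\theta)}2\|u^k\|_{L^{-1}}^2,\quad
l_k^2=\gamma_k(1-\gamma_k)\Big\|r^k-\frac{v^k}{1-\gamma_k}\Big\|^2 .
\end{gathered}
\end{equation}
Their main result \cite[Theorem 3.1]{Fu} assumes that $\theta>0$, $\epsilon\le\gamma_k\le1-\epsilon$, $0\le\xi_k\le1-\epsilon$ and
\begin{equation}\label{old}
S\succeq MM^\top+\tfrac12\big(1+\tfrac1\theta\big)(C^\top-Q)^\top L^{-1}(C^\top-Q).
\end{equation}
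For a solvable problem it makes five assertions: $\sum l_k^2<\infty$ and the deviations vanish; the distance from $z^k$ to each fixed point converges; $z^{k+1}-z^k\to0$ and $x_i^k-x_j^k\to0$; $z^k$ converges weakly to a fixed point; and all $x_i^k$ converge weakly to one solution.

Condition \eqref{old} is more restrictive than that of \cite{ACGN}, because of the factor $1+\frac1\theta$. Moreover, \eqref{sg} is only one of many possible safeguards. Others appear in \cite{SBG1,SBG2}, and summable perturbations are used in \cite{MB}. These works give sufficient conditions for convergence. Without deviations, sharp parameter ranges for Douglas--Rachford type methods are given in \cite{Ryu,San}, and \cite{DTT2} proves weak convergence for a large matrix framework, with strong convergence for linear operators.

This paper improves \cite[Theorem 3.1]{Fu} in four ways.
\begin{enumerate}
\item We replace \eqref{sg} and \eqref{old} by one cumulative safeguard. It contains the setting of \cite{Fu} and allows the full stepsizes of \cite{ACGN} (Theorem \ref{weak}).
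\item We show that strong convergence from all initial points does not depend on the deviations or on the relaxation parameters. It holds for all odd, and so for all linear, operators (Theorem \ref{strong}).
\item We classify safeguards. For arbitrary quadratic rules, including those with momentum, robust absence of exponential blow-up already implies weak convergence (Theorem \ref{dich}). For norm conditions we give an exact semidefinite test (Theorem \ref{lmi}).
\item For \eqref{it}--\eqref{sg} itself, the five assertions hold for all solvable problems if and only if an explicit number $\mu$ is positive. The optimal constant in the residual bound is then $1/\mu$. If $\mu<0$, the iterates can diverge exponentially (Theorem \ref{exact}).
\end{enumerate}

Several ideas are borrowed. The energy estimate follows \cite{SBG1,ACGN,Fu}, and the weak limit argument is in the spirit of \cite{Sva}. The comparison with a flow is an almost-orbit argument \cite{MK}. Rotations serve as counterexamples in \cite{Ryu}. Multipliers for quadratic constraints and the superposition of shifted trajectories come from robust control \cite{MTr,LRP}; they are combined with interpolation in \cite{KS}.

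Section 2 collects notation and known facts. Section 3 contains the algorithm, its convergence analysis and the converse results. Section 4 works out three examples.

\section{Preliminaries}
A matrix acts on a power of $\HH$ through its Kronecker product with $\Id$. We write $\|y\|_P^2=\ip y{Py}$ and $J_F=(\Id+F)^{-1}$, and $e$ is an all-ones vector. A symmetric $\nu\times\nu$ matrix $g$ is identified with the quadratic form $g(w)=\sum_{i,j}g_{ij}\ip{w_i}{w_j}$ on $\HH^\nu$. Thus $g(w)=\tr(gY)$, where $Y$ is the Gram matrix of $w$. We regard $\CC^N$ as a real Hilbert space with the inner product $\operatorname{Re}\ip\cdot\cdot$. The letter $K$ denotes a constant that may change from line to line.

\begin{fact}[{\cite[Lemma 2.47]{BC}}]\label{opial}
Let $Z\ne\emptyset$. If $\|z^k-z\|$ converges for each $z\in Z$, and $Z$ contains all weak sequential cluster points of $\{z^k\}$, then $z^k$ converges weakly to a point of $Z$.
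\end{fact}

\begin{fact}[see \cite{RTBG}]\label{ext}
Every monotone subset of $\HH^2$ lies in the graph of a maximally monotone operator. A subset whose elements satisfy $\ip{b-b'}{p-p'}\ge\frac1{L_j}\|b-b'\|^2$ lies in the graph of a $\frac1{L_j}$-cocoercive map $p\mapsto b$ defined on all of $\HH$.
\end{fact}

\begin{fact}[S-lemma, \cite{PT}]\label{slem}
Let $f,g$ be quadratic forms on $\RR^\nu$. If $f$ takes a negative value, and $f$ and $g$ are nowhere both negative, then $g+\lambda f\succeq0$ for some $\lambda\ge0$.
\end{fact}

\begin{fact}[\cite{BBR}]\label{odd}
If $T:\HH\to\HH$ is odd and nonexpansive and $T^{k+1}z-T^kz\to0$, then $T^kz$ converges strongly.
\end{fact}

\section{Main results}
The numbers $n,m,L_j$ and the matrices are fixed. A \emph{problem} is a Hilbert space together with operators as in \eqref{P}. A \emph{run} is any sequence that satisfies \eqref{it} for some problem, with arbitrary deviations.

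\subsection{Algorithm}
We keep only the structural conditions on the matrices.

\begin{asm}\label{asm}
The matrices $M\in\RR^{n\times(n-1)}$, $S\in\RR^{n\times n}$, $C\in\RR^{n\times m}$ and $Q\in\RR^{m\times n}$ are such that
\begin{itemize}
\item[(a)] $\ker M^\top=\RR e$;
\item[(b)] $C^\top e=Qe=e$, and $C_{ij}Q_{jh}=0$ whenever $h\ge i$;
\item[(c)] $S$ is symmetric with positive diagonal, and $Se=0$.
\end{itemize}
\end{asm}

This assumption is in force from now on. It follows from the hypotheses of \cite{Fu}: the last part of (b) comes from causality, and (c) comes from (a), $e^\top Se=0$ and \eqref{old}. There are unique matrices $\hat S$ (symmetric) and $W$ with
\[
S=M\hat SM^\top,\qquad C^\top-Q=WM^\top .
\]
Put $R=\hat S-\frac12W^\top L^{-1}W$ and $\nu=2(n-1)+m$. For $w=(r,u,v)\in\HH^\nu$ and $\gamma\ge0$, define
\[
q_\gamma(w)=\ip r{\hat Sr}-\gamma\|r\|^2-2\ip rv-\tfrac12\|Wr-u\|_{L^{-1}}^2 .
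\]
Along a run we write $w^k=(r^k,u^k,v^k)$.

\begin{alg}[Cumulative safeguard]\label{alg}\leavevmode\\
\textbf{Pick:} a margin $\delta>0$, a credit $\varrho_0\ge0$, a bound $\bar\gamma<\infty$, and $\gamma_k\in(0,\bar\gamma]$ with $\sum\gamma_k=\infty$.\\
\textbf{Input:} $z^0\in\HH^{n-1}$.\\
\textbf{For} $k=0,1,\dots$, perform \eqref{it} with any deviations $u^k,v^k$ for which
\begin{equation}\label{cum}
\varrho_{k+1}:=\varrho_k+\gamma_k\big(q_{\gamma_k}(w^k)-\delta\|w^k\|^2\big)\ge0 .
\end{equation}
\end{alg}

\begin{rem}\label{prior}
Suppose that $R_k:=R-(\gamma_k+\delta)I\succ0$. Minimizing over $r^k$ shows that \eqref{cum} follows from
\[
\big\|v^k-\tfrac12W^\top L^{-1}u^k\big\|_{R_k^{-1}}^2+\tfrac12\|u^k\|_{L^{-1}}^2+\delta\big(\|u^k\|^2+\|v^k\|^2\big)\le\varrho_k/\gamma_k .
\]
This can be checked before any operator is evaluated, and zero deviations always pass. A similar coupling of $u$ and $v$ appears in \cite{SBG1}. The matrices of \cite{ACGN} satisfy $R\succeq I$, so all of them are allowed when $\bar\gamma<1-\delta$.
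\end{rem}

Let $A$ be the lower triangular matrix with $A+A^\top=S$. By Assumption \ref{asm}(b), the inclusion
\begin{equation}\label{incl}
My\in F(x)+Ax+CB(Qx+u),
\end{equation}
where $F$ and $B$ act componentwise, is solved row by row as in \eqref{it}. Its unique solution $x=X(y,u)$ is therefore Lipschitz in $(y,u)$, with a constant that does not depend on the problem. Thus $x^k=X(z^k+v^k,u^k)$. Put
\[
Gz=M^\top X(z,0),\qquad Z=\{z:Gz=0\}.
\]
Then $Z$ is the fixed point set of the method without deviations.

\begin{lem}\label{fix}
The set $Z$ is nonempty if and only if \eqref{P} is solvable. For $z\in Z$ we have $X(z,0)=(\bar x,\dots,\bar x)$, where $\bar x$ solves \eqref{P}.
\end{lem}
\begin{proof}
We have $z\in Z$ exactly when $X(z,0)$ has the form $(\bar x,\dots,\bar x)$. For such an $x$ and $u=0$, \eqref{incl} holds for some $y$ exactly when its right side contains a vector whose components sum to zero. Since $e^\top Ae=0$ and $C^\top e=Qe=e$, this means that $\bar x$ solves \eqref{P}.
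\end{proof}

\subsection{Convergence analysis}
A \emph{record} is a tuple $\zeta=(z,x,u,v,b)\in\HH^{n-1}\times\HH^n\times\HH^m\times\HH^{n-1}\times\HH^m$. It determines
\[
r=M^\top x,\quad w=(r,u,v),\quad a=M(z+v)-Ax-Cb,\quad p=Qx+u,
\]
and $n+m$ \emph{slacks}, which are quadratic forms in $\zeta$:
\[
s_i(\zeta)=\ip{a_i}{x_i}\quad(i\le n),\qquad s_{n+j}(\zeta)=\ip{b_j}{p_j}-\|b_j\|^2/L_j\quad(j\le m).
\]
The record is \emph{exact} for a problem if $a\in F(x)$ and $b=B(p)$; in that case $x=X(z+v,u)$. The difference of two exact records has nonnegative slacks. Direct substitution gives, for every record,
\begin{equation}\label{id}
\ip ax+\ip bp=\ip{z+v}r-\tfrac12\ip r{\hat Sr}+\ip b{u-Wr}.
\end{equation}
Subtracting $\|b\|_L^2$ and maximizing over $b$, we get
\begin{equation}\label{sum}
2\sum_{i=1}^{n+m}s_i(\zeta)\le2\ip zr-q_0(w),\quad\text{with equality if }b=\tfrac12L^{-1}(u-Wr).
\end{equation}

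\begin{lem}\label{key}
\begin{itemize}
\item[\rm(a)] Exact records $\zeta,\zeta'$ satisfy $2\ip{z-z'}{r-r'}\ge q_0(w-w')$. In particular, for every run and every $z\in Z$,
\begin{equation}\label{en}
\|z^{k+1}-z\|^2\le\|z^k-z\|^2-\gamma_kq_{\gamma_k}(w^k).
\end{equation}
\item[\rm(b)] If $z^k\rightharpoonup\bar z$ and $Gz^k\to0$, then $\bar z\in Z$ and $X(z^k,0)\rightharpoonup X(\bar z,0)$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Apply \eqref{sum} to $\zeta-\zeta'$. For \eqref{en}, compare with the exact record at $z\in Z$ that has $u=v=0$, and expand $\|z^k-z-\gamma_kr^k\|^2$.

(b) The exact records $\zeta^k$ at $z^k$ with $u=v=0$ are bounded. Let $\bar\zeta$ be the weak limit of a subsequence. Then $\bar r=0$, and \eqref{id} gives
\[
\ip{a^k}{x^k}+\ip{b^k}{p^k}\to0=\ip{\bar a}{\bar x}+\ip{\bar b}{\bar p}.
\]
So we may pass to the limit in the monotonicity inequality between $((x^k,p^k),(a^k,b^k))$ and any point of the graph of $F\times B$. This operator is maximally monotone, so $\bar\zeta$ is exact. Hence $\bar x=X(\bar z,0)$ and $G\bar z=0$. As the limit $\bar x$ does not depend on the subsequence, the claim follows.
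\end{proof}

\begin{theorem}\label{weak}
Let \eqref{P} be solvable. Every run of Algorithm \ref{alg} has the following properties.
\begin{itemize}
\item[\rm(i)] $\delta\sum_k\gamma_k\|w^k\|^2\le\dist(z^0,Z)^2+\varrho_0$.
\item[\rm(ii)] $\|z^k-z\|$ converges for each $z\in Z$.
\item[\rm(iii)] $z^{k+1}-z^k\to0$ and $Gz^k\to0$.
\item[\rm(iv)] $z^k\rightharpoonup\bar z$ for some $\bar z\in Z$.
\item[\rm(v)] If $u^k,v^k\to0$, which is automatic when $\inf\gamma_k>0$, then $x_i^k-x_j^k\to0$ and all $x_i^k$ converge weakly to one solution of \eqref{P}.
\end{itemize}
\end{theorem}
\begin{proof}
By \eqref{cum} and \eqref{en},
\[
\|z^{k+1}-z\|^2+\varrho_{k+1}+\delta\gamma_k\|w^k\|^2\le\|z^k-z\|^2+\varrho_k .
\]
Summing gives (i). Hence $\sum\gamma_k|q_{\gamma_k}(w^k)|<\infty$, and \eqref{en} gives (ii).

Next, $\|z^{k+1}-z^k\|^2\le\bar\gamma\gamma_k\|w^k\|^2\to0$. Since $X$ is Lipschitz, $\|Gz^k\|\le K\|w^k\|$ and $\|Gz^{k+1}-Gz^k\|\le K\gamma_k\|w^k\|$. By (i), the sequence $\|Gz^k\|^2$ thus has bounded variation and $\sum\gamma_k\|Gz^k\|^2<\infty$. As $\sum\gamma_k=\infty$, its limit is zero. This proves (iii).

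Assertion (iv) follows from (ii), (iii), Lemma \ref{key}(b) and Fact \ref{opial}. Finally, if $u^k,v^k\to0$, then $x^k-X(z^k,0)\to0$. So $M^\top x^k\to0$ and $x^k\rightharpoonup X(\bar z,0)$, and Lemma \ref{fix} gives (v).
\end{proof}

\begin{theorem}\label{strong}
Let \eqref{P} be solvable, fix $\delta$ and $\bar\gamma$, and let $R\succ\delta I$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] Every solution of $\dot y=-Gy$ converges strongly as $t\to\infty$.
\item[\rm(b)] In every run of Algorithm \ref{alg}, $z^k$ converges strongly.
\item[\rm(c)] From every $z^0$ there is a run of Algorithm \ref{alg} with $\varrho_0=0$ in which $z^k$ converges strongly.
\end{itemize}
They hold if all $F_i$ and $B_j$ are odd. When they hold and $u^k,v^k\to0$, the sequence $x^k$ converges strongly too.
\end{theorem}
\begin{proof}
Given a run, put $t_k=\sum_{j<k}\gamma_j$. For $t\in[t_k,t_{k+1})$ let
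\[
z(t)=z^k-(t-t_k)r^k,\qquad v(t)=v^k+(t-t_k)r^k,\qquad w(t)=(r^k,u^k,v(t)).
\]
Then $x^k=X(z(t)+v(t),u^k)$, $\|w(t)\|\le K\|w^k\|$ and $\int_{t_k}^{t_{k+1}}q_0(w(t))\,dt=\gamma_kq_{\gamma_k}(w^k)$. Let $\dot y=-Gy$. Since $q_0(r,0,0)=\ip r{Rr}$, Lemma \ref{key}(a) gives, on $(t_k,t_{k+1})$,
\begin{equation}\label{flow}
\frac d{dt}\|z-y\|^2\le-q_0\big(w-(Gy,0,0)\big)\le-q_0(w)-\delta\|Gy\|^2+K\|w^k\|\|Gy\|.
\end{equation}
Comparing $y$ with a point of $Z$ in the same way gives $\int_0^\infty\|Gy\|^2<\infty$.

(a)$\Rightarrow$(b). The right side of \eqref{flow} is at most $K\|w^k\|^2$. Take $y(t_N)=z^N$. Then $\|z^k-y(t_k)\|^2\le K\sum_{j\ge N}\gamma_j\|w^j\|^2$ for all $k\ge N$. This bound tends to zero as $N\to\infty$, and $y(t_k)$ converges for each $N$. So $\{z^k\}$ is a Cauchy sequence.

(b)$\Rightarrow$(c). Use zero deviations and $\gamma_k=\gamma:=\min\{\bar\gamma,\lambda_{\min}(R)-\delta\}$.

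(c)$\Rightarrow$(a). The right side of \eqref{flow} is also at most $-q_0(w)+\delta\|w^k\|^2+K\|Gy\|^2$. Fix a solution $y$ and a time $s$, and put $\eta_s=\int_s^\infty\|Gy\|^2$. Take a run as in (c) with $z^0=y(s)$. Integration gives
\[
\|z^k-y(s+t_k)\|^2\le-\varrho_k+K\eta_s\le K\eta_s .
\]
Also $\|y(s+t)-y(s+t_k)\|^2\le\bar\gamma\eta_s$ for $t\in[t_k,t_{k+1}]$. Since $K$ does not depend on $s$ and $\eta_s\to0$, the function $y$ satisfies the Cauchy criterion at infinity.

For odd operators, $T=\Id-\gamma G$ with the above $\gamma$ is odd. It is nonexpansive by Lemma \ref{key}(a). So Theorem \ref{weak}(iii) and Fact \ref{odd} give (c). The last claim follows from the continuity of $X$.
\end{proof}

\subsection{Classification of safeguards}
In this subsection $\gamma_k=\gamma>0$ is constant.

\begin{dfn}
A \emph{quadratic rule} with memory $P\ge0$ is a nonempty compact set $\mathcal N$ of quadratic forms on $\RR^{\nu(P+1)}$. A run \emph{obeys it with tolerance} $\varepsilon\ge0$ if
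\[
g(w^k,\dots,w^{k-P})\le\varepsilon\sum_{j=0}^P\|w^{k-j}\|^2\qquad\text{for all }g\in\mathcal N,\ k\ge P .
\]
When no tolerance is mentioned, $\varepsilon=0$.
\end{dfn}

Inner products between different iterations are allowed. For instance, $v^k$ may be confined to a ball of radius proportional to $\|r^{k-1}\|$ around a fixed multiple of the momentum $z^k-z^{k-1}$.

\begin{theorem}\label{dich}
For every quadratic rule, exactly one of the following holds.
\begin{itemize}
\item[\rm(a)] There is $\varepsilon>0$ such that, on every solvable problem, every run obeying the rule with tolerance $\varepsilon$ satisfies $\sum\|w^k\|^2<\infty$ and assertions {\rm(ii)--(v)} of Theorem \ref{weak}.
\item[\rm(b)] For every $\varepsilon>0$, some solvable problem has a run that obeys the rule with tolerance $\varepsilon$ and satisfies $\limsup\|w^k\|^{1/k}>1$.
\end{itemize}
\end{theorem}
\begin{proof}
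The two cases exclude each other. A run with $\sum\|w^k\|^2<\infty$ satisfies \eqref{cum} for a large credit, so Theorem \ref{weak} applies to it. Suppose that (a) fails, and fix $\varepsilon>0$. Then some run on a solvable problem obeys the rule with tolerance $\varepsilon/2$ and has $\sum\|w^k\|^2=\infty$. We may assume that $\limsup\|w^k\|^{1/k}\le1$, since otherwise this run is the one required in (b). Then
\[
E=E(\rho):=\sum_{k\ge0}\rho^{-2k}\|w^k\|^2
\]
is finite for $\rho>1$ and tends to infinity as $\rho\downarrow1$. We consider $\rho\in(1,2]$ with $E\ge1$. The constants below do not depend on $\rho$.

\emph{Step 1: a sequence that starts at a solution.}
Subtract from the exact records of the run the exact record of a point of $Z$ with $u=v=0$, and call the results $\zeta^k$. This does not change $w^k$, and for $k,l\ge0$ all slacks of $\zeta^k$ and of $\zeta^k-\zeta^l$ are nonnegative. By \eqref{en} and the Lipschitz continuity of $X$ and $B$,
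\[
\|\zeta^k\|^2\le K\Big(1+\sum_{l\le k}\|w^l\|^2\Big).
\]
Hence $\sum_{k\ge0}\rho^{-2k}\|\zeta^k\|^2<\infty$ and $\rho^{-k}\|\zeta^k\|\le K\sqrt E$. Put $\zeta^k=0$ for $k\le-2$. Put $\zeta^{-1}=(0,x^{-1},0,0,0)$, where $-\gamma M^\top x^{-1}$ is the $z$-component of $\zeta^0$. Then the records satisfy $z^{k+1}=z^k-\gamma r^k$ for all $k\in\mathbb Z$.

For $h\in\{1,2,\dots,\infty\}$, with $\zeta^{-\infty}=0$, we claim that
\begin{equation}\label{lag}
\sum_{l\in\mathbb Z}\rho^{-2l}s_i(\zeta^l-\zeta^{l-h})\ge-K\sqrt E\qquad(1\le i\le n+m).
\end{equation}
Indeed, only the terms containing $\zeta^{-1}$ can be negative. The term $l=-1$ is bounded. For finite $h$, the term $l=h-1$ is at least $-K\rho^{-2l}(1+\|\zeta^l\|)$, because $s_i(\zeta^l)\ge0$. This proves \eqref{lag}.

\emph{Step 2: repairing the slacks.}
Choose $\kappa>0$ such that $\kappa e+A^\top e$ has no zero entry. On $\RR$ take $F_i=\kappa\Id$ and $B_j=\frac{L_j}2\Id$, and put $b_j=L_j/2$. Since $n\ge2$, the affine hyperplane $e^\top(\kappa x+Ax+Cb)=0$ contains a point $x$ without zero entries. Let $My=\kappa x+Ax+Cb$ and $u=e-Qx$. Define
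\[
\hat\zeta^0=(0,x,u,y,b),\qquad\hat\zeta^1=(-\gamma M^\top x,\,-x,\,-u,\,\gamma M^\top x-y,\,-b),
\]
and $\hat\zeta^k=0$ for all other $k\in\mathbb Z$. These records are exact and satisfy $z^{k+1}=z^k-\gamma r^k$. The slacks of $\hat\zeta^0$ are $\kappa x_i^2$ and $L_j/4$, which are positive. So the sum \eqref{lag} for $\hat\zeta$ is at least its term $l=0$, namely $s_i(\hat\zeta^0)>0$. Consequently, for a large constant $K'$, the records
\[
\tilde\zeta^k=\zeta^k\oplus K'E^{1/4}\hat\zeta^k
\]
over $\HH\oplus\RR$ make all the sums in \eqref{lag} nonnegative.

\emph{Step 3: superposition.}
Over $\ell^2(\mathbb Z;\HH\oplus\RR)$ consider the records
\[
\Xi^k=(\rho^{-j}\tilde\zeta^{k+j})_{j\in\mathbb Z},\qquad k\ge0 .
\]
They satisfy $z^{k+1}=z^k-\gamma r^k$. By Step 2,
\[
s_i(\Xi^k-\Xi^{k-h})=\rho^{2k}\sum_l\rho^{-2l}s_i(\tilde\zeta^l-\tilde\zeta^{l-h})\ge0\qquad(1\le h\le k),
\]
and the case $h=\infty$ gives $s_i(\Xi^k)\ge0$. By Fact \ref{ext} there is a problem for which $0$ and all $\Xi^k$ are exact. This problem is solvable, $\{\Xi^k\}$ is a run, and the norm of its $w$-component is a positive multiple of $\rho^k$.

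It remains to check the rule. Let $\omega^l=(\tilde w^l,\dots,\tilde w^{l-P})$. For $l\ge P$ the $\HH$-part of $\omega^l$ obeys the rule with tolerance $\varepsilon/2$. The $\HH$-parts with $l<P$ and all $\RR$-parts are nonzero for only finitely many $l$. Hence, uniformly in $g\in\mathcal N$,
\[
\sum_l\rho^{-2l}g(\omega^l)\le\frac\varepsilon2\sum_l\rho^{-2l}\|\omega^l\|^2+K\sqrt E .
\]
The sum on the right is at least $E$. So for $\rho$ close to $1$ the whole right side is at most $\varepsilon\sum_l\rho^{-2l}\|\omega^l\|^2$. Multiplying by $\rho^{2k}$ shows that $\{\Xi^k\}$ obeys the rule with tolerance $\varepsilon$. Thus (b) holds.
\end{proof}

For rules that only compare norms, no tolerance is needed and there is an explicit test.

\begin{dfn}
A quadratic rule is a \emph{norm condition} if each $g\in\mathcal N$ has the form
\[
g(w^k,\dots,w^{k-P})=g_0(w^k)-\sum_{j=1}^Pg_j(w^{k-j})\qquad\text{with }g_1,\dots,g_P\succeq0 .
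\]
We then put $f_g=g_0-g_1-\dots-g_P$. The condition is \emph{strictly feasible} if some $Y_0\succeq0$ satisfies $\tr(f_gY_0)<0$ for all $g\in\mathcal N$.
\end{dfn}

The test rests on the next lemma. It says that every vector $w$ with $r\neq0$ can be sustained by a slowly rotating run along which \eqref{en} is almost an equality.

\begin{lem}\label{real}
Let $w=(r,u,v)\in(\RR^N)^\nu$ with $r\ne0$, and let $\sigma\in\RR$ satisfy $q_\gamma(w)<\sigma\|r\|^2$. For all large $t$ there are a problem on $\CC^{N+1}$ with complex-linear operators, a number $\rho_t\in\CC$, and a run $z^k=\rho_t^kz_t$, $w^k=\rho_t^kw_t$ such that
\begin{equation}\label{loss}
(1-|\rho_t|^2)\|z_t\|^2=\sigma\gamma\|r_t\|^2 .
\end{equation}
Moreover, $\rho_t\to1$, $w_t\to w\oplus0$ and $\|z_t\|\to\infty$ as $t\to\infty$.
\end{lem}
\begin{proof}
Define $\rho=\rho_t$ by $\gamma/(1-\rho)=(\gamma+\sigma)/2+\mathrm it$. Then $|1-\rho|\le\gamma/t$ and $1-|\rho|^2=\frac\sigma\gamma|1-\rho|^2$.

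Over $\CC^N$ take the record $\zeta$ with the given $u,v$, with a real $x$ such that $M^\top x=r$, with $b=\frac12L^{-1}(u-Wr)$, and with $z=\gamma r/(1-\rho)$. Only the imaginary part of $z$ depends on $t$, and $x$ is real. So the slacks of $\zeta$ do not depend on $t$. By \eqref{sum} their sum is $\frac12(\sigma\|r\|^2-q_\gamma(w))>0$. Let $\bar s>0$ be their mean, and let $(\pi,\pi')\in\RR^n\times\RR^m$ have the entries $\bar s-s_i(\zeta)$. These entries sum to zero.

We equalize the sl.acks with one more coordinate. Put $\tau=t^{1/3}$. Since $e^\top Ae=0$ and $C^\top e=e$, there is a real vector $z'=O(\tau)$ with
\[
Mz'=\tau Ae+(\pi+C\pi')/\tau .
\]
Put $r'=(1-\rho)z'/\gamma=O(\tau/t)$, and define a record $\zeta'$ over $\CC$ by $z'$ and
\[
x'=\tau e+M(M^\top M)^{-1}r',\qquad u'=0,\qquad v'=0,\qquad b'=\pi'/\tau .
\]
Then $M^\top x'=r'$, $a'=\pi/\tau+O(\tau/t)$ and $p'=\tau e+O(\tau/t)$. As $\tau\to\infty$ and $\tau^2/t\to0$, the slacks of $\zeta'$ tend to $(\pi,\pi')$. So all slacks of $\zeta_t=\zeta\oplus\zeta'$ are positive for large $t$.

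Now let $a_i,x_i,b_j,p_j$ refer to $\zeta_t$. Using the Hermitian product, linear in its first argument, define
\[
F_iy=\frac{\ip y{a_i}}{\ip{x_i}{a_i}}\,a_i,\qquad B_jy=\frac{\ip y{b_j}}{\ip{p_j}{b_j}}\,b_j .
\]
The map $F_i$ is monotone because $\operatorname{Re}\ip{x_i}{a_i}>0$, and maximal because it is continuous. Also
\[
\operatorname{Re}\ip{B_jy}y-\frac{\|B_jy\|^2}{L_j}=\frac{|\ip y{b_j}|^2}{|\ip{p_j}{b_j}|^2}\,s_{n+j}(\zeta_t)\ge0 .
\]
The record $\zeta_t$ is exact for this problem, and $z_t-\gamma r_t=\rho z_t$. By linearity, $\rho^k\zeta_t$ is a run. The remaining claims follow from $(1-\rho)z_t=\gamma r_t$ and $r'\to0$.
\end{proof}

We shall also use countable Hilbert direct sums of linear problems. Such a sum is a problem with solution $0$, since Minty's theorem shows that the summed $F_i$ are maximally monotone on their natural domains. Runs whose records are square summable at each fixed $k$ combine into a run, and the values of quadratic forms add up.

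\begin{theorem}\label{lmi}
For a strictly feasible norm condition $\mathcal N$, the following are equivalent.
\begin{itemize}
\item[\rm(a)] On every solvable problem, every run obeying $\mathcal N$ has $\sum\|w^k\|^2<\infty$.
\item[\rm(b)] There are $\delta,K>0$ such that every run obeying $\mathcal N$ is a run of Algorithm \ref{alg} with margin $\delta$ and credit $\varrho_0=K\sum_{k<P}\|w^k\|^2$.
\item[\rm(c)] There are $\lambda_g\ge0$, only finitely many nonzero, with $q_\gamma+\sum_{g\in\mathcal N}\lambda_gf_g\succ0$.
\end{itemize}
\end{theorem}
\begin{proof}
(c)$\Rightarrow$(b). Let the matrix in (c) dominate $\delta I$ with $\delta>0$. Summing the rule and using $g_1,\dots,g_P\succeq0$ gives $\sum_{k\le N}f_g(w^k)\le\sum_{k<P}|g_0(w^k)|$ for every $N$. Hence
\[
\sum_{k\le N}\big(q_\gamma(w^k)-\delta\|w^k\|^2\big)\ge-\sum_g\lambda_g\sum_{k\le N}f_g(w^k)\ge-K\sum_{k<P}\|w^k\|^2 .
\]

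(b)$\Rightarrow$(a) is Theorem \ref{weak}(i).

(a)$\Rightarrow$(c). Suppose that (c) fails. Separating the convex set of matrices $q_\gamma+\sum\lambda_gf_g$ from the open cone of positive definite matrices gives $Y\succeq0$, $Y\ne0$, with $\tr(q_\gamma Y)\le0$ and $\tr(f_gY)\le0$ for all $g$. By compactness of $\mathcal N$ we may take $Y_0\succ0$. Fix $K_0>|\tr(q_\gamma Y_0)|$.

For $\eta>0$ let $w\in(\RR^\nu)^\nu$ have Gram matrix $Y+\eta Y_0$. Then $r\ne0$, $\max_gf_g(w)<0$ and $q_\gamma(w)<K_0\eta$. Apply Lemma \ref{real} with $\sigma=K_0\eta/\|r\|^2$. Since $\rho_t\to1$ and $w_t\to w\oplus0$, the run obeys $\mathcal N$ for large $t$. By \eqref{loss}, $|\rho_t|<1$ and
\[
\frac{\sum_k\|w^k\|^2}{\|z^0\|^2}=\frac{\|w_t\|^2}{\sigma\gamma\|r_t\|^2}\longrightarrow\frac{\|w\|^2}{\gamma K_0\eta}\ge\frac{\tr Y}{\gamma K_0\eta}.
\]
Choose $\eta$ small and $t$ large, and rescale. For each $j\ge1$ we obtain a run obeying $\mathcal N$ with $\|z^0\|=2^{-j}$, $\sup_k\|w^k\|\le2^{-j}$ and $\sum_k\|w^k\|^2\ge1$. The direct sum of these runs contradicts (a).
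\end{proof}

By (b), the cumulative safeguard contains every strictly feasible norm condition that has property (a).

\subsection{The exact parameter region for the safeguard of Fu et al.}
We return to \eqref{sg}, with variable parameters. Fix $\theta>0$, $\xi\in(0,1)$ and an interval $\Gamma=[\gamma_-,\gamma_+]\subset(0,1)$. Call a run \emph{admissible} if it satisfies \eqref{sg} with $\gamma_k\in\Gamma$ and $\xi_k\in[0,\xi]$. For $\lambda\ge1$ put
\[
\alpha(\gamma,\lambda)=1+\frac{(1-\gamma)(\lambda-1)(\lambda\xi-1)}{\lambda(1-\xi)},\qquad
\beta(\lambda)=\frac{\lambda(1+\theta)}{2(\lambda(1+\theta)-1)},
\]
and define
\[
\Phi(\gamma,\lambda)=\lambda_{\min}\big(\hat S-\alpha(\gamma,\lambda)I-\beta(\lambda)W^\top L^{-1}W\big),\qquad
\mu=\max_{\lambda\ge1}\min_{\gamma\in\Gamma}\Phi(\gamma,\lambda).
\]
The maximum is attained because $\alpha\to\infty$ as $\lambda\to\infty$. Condition \eqref{old} says that $\Phi(\gamma,1)\ge0$.

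\begin{theorem}\label{exact}
\begin{itemize}
\item[\rm(i)] Let $\mu>0$. There is $\delta>0$ with $R\succ\delta I$ such that every admissible run is a run of Algorithm \ref{alg} with $\varrho_0=0$. If \eqref{P} is solvable, then Theorems \ref{weak} and \ref{strong} apply, $\sum l_k^2<\infty$, and
\begin{equation}\label{bound}
\sum_{k=0}^\infty\gamma_k\|r^k\|^2\le\frac{\dist(z^0,Z)^2}\mu .
\end{equation}
The constant $1/\mu$ cannot be decreased.
\item[\rm(ii)] If $\mu\le0$, some solvable problem has an admissible run with $\sum l_k^2=\infty$.
\item[\rm(iii)] If $\mu<0$, some linear problem of dimension at most $5$ has an admissible run with $\sup\xi_k<\xi$ and $\limsup\|r^k\|^{1/k}>1$. In particular, $\{x^k\}$ and $\{z^k\}$ are unbounded.
\end{itemize}
\end{theorem}
\begin{proof}
For fixed $\gamma$, let $c$ and $l^2$ be the quadratic forms in \eqref{sg}, and put $f_\gamma=(c-\xi l^2)/\gamma$. With $v=(1-\gamma)y$,
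\begin{align*}
(q_\gamma+\lambda f_\gamma)(w)={}&\ip r{\hat Sr}-\gamma\|r\|^2+\tfrac12\big(\lambda(1+\theta)\|u\|_{L^{-1}}^2-\|Wr-u\|_{L^{-1}}^2\big)\\
&+(1-\gamma)\big(\lambda(1-\xi)\|y\|^2-2(1-\lambda\xi)\ip ry-\lambda\xi\|r\|^2\big).
\end{align*}
For $\lambda\ge1$ this is strictly convex in $(u,v)$. It is minimized at $u=-Wr/(\lambda(1+\theta)-1)$ and $y=\frac{1-\lambda\xi}{\lambda(1-\xi)}r$, and
\begin{equation}\label{min}
\min_{u,v}(q_\gamma+\lambda f_\gamma)(w)=\ip r{\hat Sr}-\alpha(\gamma,\lambda)\|r\|^2-\beta(\lambda)\|Wr\|_{L^{-1}}^2 .
\end{equation}

\emph{Step 1: sufficiency.}
Let $\mu>0$, and let $\lambda$ attain the maximum. By \eqref{min} and compactness of $\Gamma$, the forms $q_\gamma+\lambda f_\gamma$, $\gamma\in\Gamma$, dominate both $\mu\|r\|^2$ and $\delta\|w\|^2$ for some $\delta>0$. Taking $u=v=0$ shows that $R\succ\delta I$. By \eqref{sg}, $\sum_{k\le N}\gamma_kf_{\gamma_k}(w^k)\le0$ for every $N$. Therefore
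\[
\sum_{k\le N}\gamma_kq_{\gamma_k}(w^k)\ge\sum_{k\le N}\gamma_k\max\{\mu\|r^k\|^2,\delta\|w^k\|^2\}.
\]
This gives \eqref{cum} with $\varrho_0=0$, and with \eqref{en} it gives \eqref{bound}. Since $l_k^2\le K\gamma_k\|w^k\|^2$, Theorem \ref{weak}(i) gives $\sum l_k^2<\infty$.

\emph{Step 2: a constant relaxation is the worst case.}
From now on $\mu$ has any sign. We claim that some $\gamma\in\Gamma$ satisfies $\Phi(\gamma,\lambda)\le\mu$ for all $\lambda\ge1$.

Otherwise all the sets $I_\gamma=\{\lambda\ge1:\Phi(\gamma,\lambda)>\mu\}$ are nonempty. They are intervals, because $\alpha$ and $\beta$ are convex in $\lambda$. By the definition of $\mu$ they have no common point. Since $\Phi(\gamma,1/\xi)$ does not depend on $\gamma$, none of them contains $1/\xi$. The values of $\gamma$ for which $I_\gamma$ lies to the left, respectively to the right, of $1/\xi$ form two disjoint relatively open sets covering $\Gamma$. So all $I_\gamma$ lie on the same side.

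On the left $\alpha$ is nondecreasing in $\gamma$, so $I_{\gamma_+}\subset I_\gamma$ for all $\gamma$. On the right it is nonincreasing, so $I_{\gamma_-}\subset I_\gamma$ for all $\gamma$. Either way there is a common point, a contradiction.

Fix a $\gamma$ as claimed, and let $\sigma>\mu$. Then some $w\in\RR^\nu$ satisfies
\begin{equation}\label{dir}
f_\gamma(w)<0,\qquad q_\gamma(w)<\sigma\|r\|^2 .
\end{equation}
If not, Fact \ref{slem} gives $\lambda\ge0$ with $(q_\gamma+\lambda f_\gamma)(w)\ge\sigma\|r\|^2$ for all $w$. For $\lambda\ge1$, \eqref{min} yields $\Phi(\gamma,\lambda)\ge\sigma$. For $\lambda<1$, test the inequality at the minimizer in \eqref{min} for the multiplier $1$. There $y=r$, so $l^2=0$ and $f_\gamma\ge0$, and we get $\Phi(\gamma,1)\ge\sigma$. Both conclusions contradict the choice of $\gamma$. Finally, \eqref{dir} forces $r\ne0$, since $l^2\le c$ when $r=0$.

\emph{Step 3: starting with zero deviations.}
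Choose $\xi'\in(0,\xi)$ with $c(w)<\xi'l^2(w)$, and apply Lemma \ref{real} with $N=1$. For large $t$ we have $|\rho_t|^2c(w_t)<\xi'l^2(w_t)$. Put $h(w)=r-v/(1-\gamma)$, and on the problem of the lemma use the feedback
\[
(u^{k+1},v^{k+1})=\rho_t\,\frac{\ip{h(w^k)}{h(w_t)}}{\|h(w_t)\|^2}\,(u_t,v_t),
\]
with the Hermitian product. By the Cauchy--Schwarz inequality it satisfies $c_{k+1}\le\xi'l_k^2$ from every initial state $(z^0,u^0,v^0)$. The resulting iteration is linear, and from $(z_t,u_t,v_t)$ it produces the run of the lemma. So that run is the sum of the run $\mathcal A$ from $(z_t,0,0)$ and the run $\mathcal B$ from $(0,u_t,v_t)$. The run $\mathcal A$ is admissible.

To make $\mathcal B$ admissible, add one real coordinate on which $F_i=\Id$, $B_j=0$ and no deviations are used. For this coordinate alone $Z=\{0\}$. So it has a starting point, which can be chosen independently of large $t$, with $\xi'l_0^2\ge c(w_t)$. Let the other coordinates rest at zero in iteration $0$ and follow $\mathcal B$ from iteration $1$ on. This gives an admissible run $\mathcal B'$ on $\CC^2\oplus\RR$ with $\|z^0\|\le K$, where $K$ does not depend on $t$.

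\emph{Step 4: conclusions.}
If $\mu<0$, take $\sigma\in(\mu,0)$. Then $|\rho_t|>1$ by \eqref{loss}, so $\mathcal A$ or $\mathcal B'$ has $\limsup\|r^k\|^{1/k}\ge|\rho_t|$. Since $r^k=M^\top x^k=(z^k-z^{k+1})/\gamma$, this proves (iii).

Next let $\mathfrak c$ be the supremum of $\gamma\sum\|r^k\|^2/\|z^0\|^2$ over admissible runs with $\gamma_k=\gamma$ and $z^0\ne0$ on finite-dimensional linear problems. Take $\sigma>\max\{\mu,0\}$. By \eqref{loss}, the run of the lemma has $\gamma\sum\|r^k\|^2=\|z_t\|^2/\sigma$. The triangle inequality in $\ell^2$, applied to $\mathcal A$ and $\mathcal B$, gives
\[
\|z_t\|/\sqrt\sigma\le\sqrt{\mathfrak c}\,(\|z_t\|+K).
\]
Letting $t\to\infty$ gives $\mathfrak c\ge1/\sigma$. For $\mu>0$ this proves that \eqref{bound} is optimal, because $\dist(z^0,Z)\le\|z^0\|$ for linear problems.

For $\mu\le0$ it shows that $\mathfrak c=\infty$. So for each $j\ge1$ there is such a run with $\|z^0\|=2^{-j}$ and $\sum_k\|r^k\|^2\ge1$. By \eqref{sg} and the Lipschitz bound on $X$, its $k$th record has norm at most $K_k2^{-j}$, with $K_k$ independent of $j$. The direct sum is thus an admissible run with $\sum\|r^k\|^2=\infty$. Since $\sqrt{\gamma(1-\gamma)}\|r^k\|\le l_k+\sqrt{c_k}\le l_k+l_{k-1}$ for $k\ge1$, assertion (ii) follows.
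\end{proof}

\begin{rem}\label{cons}
\begin{itemize}
\item[(1)] The five assertions of \cite[Theorem 3.1]{Fu} hold for all solvable problems and all admissible runs if and only if $\mu>0$. Under \eqref{old}, the choice $\lambda=1/\sqrt\xi$ gives
\[
\mu\ge(1-\gamma_+)\frac{1-\sqrt\xi}{1+\sqrt\xi}>0,
\]
so that theorem is a special case.
\item[(2)] The multiplier $1/\sqrt\xi$ is strictly better than $1$, and for $\lambda>1$ the function $\alpha$ is strictly increasing in $\xi$. So $\mu$ is strictly decreasing in $\xi$. By (i) and (iii), weak convergence alone holds for all solvable problems and all admissible runs with $\sup\xi_k<\xi$ if and only if $\mu\ge0$.
\item[(3)] Taking $\lambda=1/\xi$ in (2) shows that the factor $1+\frac1\theta$ in \eqref{old} may be replaced by $\frac{1+\theta}{1+\theta-\xi}$, for any $\xi\in(\sup\xi_k,1)$. This is smaller, and it stays bounded as $\theta\downarrow0$.
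\item[(4)] When $\mu=0$ and $\xi_k=\xi$, summability fails by (ii), but we do not decide weak convergence. Our counterexamples need not be subdifferentials, so we make no claim of necessity for convex minimization.
\end{itemize}
\end{rem}

\section{Examples}

\subsection{Davis--Yin splitting}
Let $n=2$, $m=1$, $M=(1,-1)^\top$, $S=\frac2dMM^\top$, $C=(0,1)^\top$ and $Q=(1,0)$. Both stepsizes equal $d$, and $\hat S=2/d$, $W=-1$. For constant $\gamma$,
\[
\mu=\frac2d-\min_{\lambda\ge1}\big(\alpha(\gamma,\lambda)+L_1\beta(\lambda)\big).
\]
Take $\gamma=\frac12$, $\xi=\theta=\frac14$ and $L_1=\frac{16}5$. The convex function in parentheses has derivative zero and value $3$ at $\lambda=4$.

Condition \eqref{old} allows $d\le\frac29$. By Theorem \ref{exact}, the same method with the same safeguard converges for all $d<\frac23$, and it can diverge for every $d>\frac23$. With the test of Remark \ref{prior} and a small margin, every $d<\frac{20}{21}$ is allowed.

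\subsection{Local safeguards with delays}
Checking \eqref{sg} on a network requires a global sum. For $m=0$ and constant $\gamma$, consider instead the local conditions
\[
\|v_i^k\|\le\sigma_i\|r_i^{k-p_i}\|,\qquad i=1,\dots,n-1,
\]
with $\sigma_i>0$ and fixed delays $p_i\ge0$. They form a strictly feasible norm condition with $f_i=v_i^2-\sigma_i^2r_i^2$. Eliminating $v$ from Theorem \ref{lmi}(c) gives $\hat S-\gamma I\succ\diag(\lambda_i^{-1}+\lambda_i\sigma_i^2)$ with $\lambda_i>0$, and the best choice is $\lambda_i=1/\sigma_i$. So these conditions guarantee $\sum\|w^k\|^2<\infty$, and with it weak convergence, exactly when
\[
\hat S\succ\gamma I+2\diag(\sigma_1,\dots,\sigma_{n-1}).
\]
The delays play no role.

\subsection{Prescribed bounds}
Suppose that $\gamma$ is constant with $R\succ\gamma I$, and that the only restriction is $\|(u^k,v^k)\|\le\varepsilon_k$. If $\sum\varepsilon_k^2<\infty$, the computation in Remark \ref{prior} gives $\varrho_{k+1}\ge\varrho_k-K\varepsilon_k^2$ for a small margin. So Theorem \ref{weak} applies with a large credit.

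Square summability cannot be weakened, even for Douglas--Rachford splitting. Let $n=2$, $m=0$, $M=(1,-1)^\top$, $S=MM^\top$, $\gamma\in(0,1)$ and $\HH=\RR^2$. The map $Ty=(0,\|y\|)$ is nonexpansive and fixes $0$. Put $F_2=0$, and let $F_1$ be the maximally monotone operator with $J_{2F_1}(2y)=y+Ty$. Then $G=\Id-T$.

Write $z^k=(a_k,b_k)$, start at $z^0=0$, and take $v^k=(\pm\varepsilon_k,0)$ with the sign of $a_k$. By the triangle inequality,
\[
b_{k+1}=(1-\gamma)b_k+\gamma\sqrt{(|a_k|+\varepsilon_k)^2+b_k^2}\ge\sqrt{b_k^2+\gamma^2\varepsilon_k^2}.
\]
Hence $\|z^k\|\to\infty$ whenever $\sum\varepsilon_k^2=\infty$.

\end{document}
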